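# Sign patterns that determine generalized singular values to high relative accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entries of Zwaan's cross product–free pencil for a matrix triplet $(A,B,C)$ are zeros, ones, and the data themselves, so the pencil inherits a sign pattern from the triplet. This article shows that this pattern decides whether the entries determine the finite nonzero restricted singular values to high relative accuracy. We consider real triplets whose pencil is regular. After removing the parts that cannot affect these values, we evaluate the pencil at $e^{i\pi/4}$ and scale it to a real matrix. If this matrix is sign-nonsingular, then changing one entry by a factor $t\ge1$ changes each value by at most a factor $t$. If it is not, then there are triplets with the same signs for which an arbitrarily small relative change in one entry changes a value by an arbitrarily large factor. The criterion can be tested in polynomial time, includes quotient singular values, and becomes acyclicity when only the zeros are prescribed. In the favorable case the pencil also yields the values to high relative accuracy in polynomial time, provided that the unit roundoff is below an inverse polynomial in the dimensions and no overflow or underflow occurs.

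**Key words.** restricted singular value decomposition, quotient singular value decomposition, cross product–free pencil, high relative accuracy, sign-nonsingular matrix, matching.

**AMS subject classifications.** 65F15, 15A18, 15B35, 05C70.

## 1. Introduction

Let $A\in\mathbb R^{p\times q}$, $B\in\mathbb R^{p\times m}$, and $C\in\mathbb R^{n\times q}$. Zwaan [18] showed that the finite nonzero eigenvalues of

$$
\mathcal A-\lambda\mathcal B=
\begin{bmatrix}0&A&0&0\\A^T&0&0&0\\0&0&I&0\\0&0&0&I\end{bmatrix}
-\lambda
\begin{bmatrix}0&0&B&0\\0&0&0&C^T\\B^T&0&0&0\\0&C&0&0\end{bmatrix}
\tag{1}
$$

are the solutions of $\lambda^4=\sigma^2$, where $\sigma$ runs through the finite nonzero restricted singular values [17] of $(A,B,C)$. The choice $B=I$ gives the quotient singular values of $(A,C)$. The pencil is regular exactly when $[A\;B]$ has full row rank and $[A;C]$ has full column rank, and we then call the triplet *regular*.

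The signs of the entries of $BB^T$ and $C^TC$ generally depend on the magnitudes of the data. The signs in (1) do not. Moreover, (1) has a real form halfway between the axes that carry its eigenvalues. With $\omega=e^{i\pi/4}$ and $D=\operatorname{diag}(-\bar\omega I,-\omega I,I,-iI)$ we have

$$
K=D(\mathcal A-\omega\mathcal B)D=
\begin{bmatrix}0&A&B&0\\A^T&0&0&C^T\\B^T&0&I&0\\0&C&0&-I\end{bmatrix}.
\tag{2}
$$

Hence we may ask when the signs in the pencil alone guarantee that its entries determine the singular values to high relative accuracy, however ill-conditioned $A$, $B$, and $C$ are.

For ordinary singular values the answer is known. Demmel and Kahan [6] proved that changing an entry of a bidiagonal matrix by a factor $t\ge 1$ changes the singular values by at most that factor. Demmel and Gragg [4] proved that the sparsity patterns with this property are the acyclic ones. The sign patterns that guarantee high relative accuracy are the total signed compound patterns of Demmel et al. [5], whose analysis involves the condition numbers of a rank revealing decomposition; see also [3]. For pairs and triplets there are sufficient conditions, for example those of Drmač [7] in terms of scaled condition numbers and those of Huang [9] in terms of sign regular bidiagonal factorizations. We know of no earlier characterization.

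This article gives one for all regular triplets. The entries determine the finite nonzero restricted singular values accurately throughout a sign pattern if and only if (2), formed for a combinatorially reduced triplet, is sign-nonsingular. The bound is then the same as for bidiagonal matrices, with no dependence on the dimensions. The main new difficulty is necessity. For a single matrix we can isolate any minor by scaling rows and columns. For a triplet every relevant minor contains all of $A$, and cancellation inside $A$ may or may not reach the singular values.

Section 2 relates the singular values to these minors, and Section 3 relates the minors to the graph of the pencil. Sections 4 and 5 classify the sign patterns and the sparsity patterns. Section 6 turns (2) into an accurate algorithm. Examples follow in Section 7, and the limitations are discussed in Section 8.

We write $N=p+q+m+n$ and $G=\left[\begin{smallmatrix}A&B\\C&0\end{smallmatrix}\right]$. A *sign pattern* prescribes whether each entry of $A$, $B$, and $C$ is positive, negative, or zero. A *sparsity pattern* only prescribes whether it is zero. Every pattern is assumed to contain a regular triplet. A real square matrix is *sign-nonsingular* if all matrices with the same signs are nonsingular [2], and we include the empty matrix. Absolute values of matrices and inequalities between them are entrywise, and $\mathbf 1$ is the vector of ones.

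## 2. The bordered minors of a triplet

A regular triplet defines the subspace

$$
\mathcal R=\{(u,Cy): Ay+Bu=0\}\subseteq\mathbb R^m\oplus\mathbb R^n
$$

of dimension $k=q+m-p$. For $j=1,\dots,k$ let

$$
\theta_j=\min_{\substack{\mathcal S\subseteq\mathcal R\\ \dim\mathcal S=j}}\ \max_{0\ne(u,v)\in\mathcal S}\arctan\frac{\|u\|}{\|v\|},
\qquad \sigma_j=\tan\theta_j\in[0,\infty].
\tag{3}
$$

If the columns of $[U;V]$ are an orthonormal basis of $\mathcal R$, then the $\sin^2\theta_j$ are the eigenvalues of $U^TU=I-V^TV$.

Substituting the restricted singular value decomposition [17], [18, Sec. 5] shows that $\mathcal R$ has a basis with one vector $(-\sigma u,v)$ for each finite nonzero restricted singular value $\sigma$, and further vectors $(u,0)$ and $(0,v)$. Here the $u$ are orthonormal, and so are the $v$. Thus the $\sigma_j$ in $(0,\infty)$ are exactly the finite nonzero restricted singular values, and we denote their unit singular vectors by $u_j$ and $v_j$. The other $\sigma_j$ only fix the numbering.

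For a set $\alpha$ of rows of $C$ and a set $\beta$ of columns of $B$ with $p+|\alpha|=q+|\beta|$, define the *bordered minor*

$$
\Delta_{\alpha\beta}=\det\begin{bmatrix}A&B_\beta\\C_\alpha&0\end{bmatrix}.
$$

**Lemma 1.** *A triplet is regular if and only if some bordered minor is nonzero. The bordered minors are then the Plücker coordinates of $\mathcal R$, up to signs that depend only on $(\alpha,\beta)$, and*

$$
\chi(z):=\sum_{\alpha,\beta}\Delta_{\alpha\beta}^2\,z^{|\alpha|}
=\chi(1)\prod_{j=1}^k(\sin^2\theta_j+z\cos^2\theta_j).
\tag{4}
$$

*Proof.* Up to sign, the bordered minors are the minors of order $p+n$ of

$$
W=\begin{bmatrix}A&B&0\\C&0&-I\end{bmatrix}
$$

that use the first $q$ columns. One of them is nonzero exactly when $W$ has full row rank and these $q$ columns are independent, which is regularity.

In that case the kernel of $W$ has a basis $[Y;U;V]$. Its maximal minors equal the complementary minors of $W$, up to fixed signs and a common factor. The minor complementary to $\Delta_{\alpha\beta}$ consists of the rows of $U$ outside $\beta$ and the rows of $V$ in $\alpha$. Applying the Cauchy–Binet formula to $\det(U^TU+zV^TV)$ gives (4). ∎

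Angles between subspaces are a standard source of absolute bounds for generalized singular values; see, e.g., Paige [14]. The next lemma gets relative bounds from them, because its hypothesis is unaffected when we scale $C$.

**Lemma 2.** *Suppose two regular triplets of the same dimensions satisfy $\widetilde\Delta_{\alpha\beta}=r_{\alpha\beta}\Delta_{\alpha\beta}$ with $0<a\le r_{\alpha\beta}\le b$ for all $(\alpha,\beta)$. Then the largest principal angle $\phi$ between $\mathcal R$ and $\widetilde{\mathcal R}$ satisfies*

$$
|\widetilde\theta_j-\theta_j|\le\phi,\qquad \sin\phi\le\frac{b-a}{b+a}.
$$

*If $\tau=(b-a)/(2\sqrt{ab})<1$, then for all $j$*

$$
\frac{1-\tau}{1+\tau}\,\sigma_j\le\widetilde\sigma_j\le\frac{1+\tau}{1-\tau}\,\sigma_j .
$$

*Proof.* The cosine of the angle between the Plücker vectors is the product of the cosines of the principal angles. Since $r^2+ab\le(a+b)r$ on $[a,b]$, the usual proof of Kantorovich's inequality gives

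$$
\cos\phi\ge\frac{\sum r\Delta^2}{(\sum r^2\Delta^2)^{1/2}(\sum\Delta^2)^{1/2}}\ge\frac{2\sqrt{ab}}{a+b}.
$$

This is the bound on $\sin\phi$, and it is equivalent to $\tan\phi\le\tau$.

Orthogonal projection from either subspace to the other is bijective and turns each vector through at most $\phi$. The arctangent in (3) is the angle between $(u,v)$ and $0\oplus\mathbb R^n$. Hence $|\widetilde\theta_j-\theta_j|\le\phi$.

The same powers of $z$ occur in $\chi$ and $\widetilde\chi$, so by (4) the triplets have the same numbers of zero and infinite $\sigma_j$. If $0<\sigma_j<\infty$, multiply $C$ and $\widetilde C$ by $\sigma_j$. This divides all singular values by $\sigma_j$ and leaves the $r_{\alpha\beta}$ unchanged. Now $\theta_j=\pi/4$, so $\widetilde\sigma_j/\sigma_j$ lies between the two numbers $\tan(\pi/4\pm\arctan\tau)$. ∎

## 3. The graph of the cross product–free pencil

The graph $\Gamma$ has a black vertex for each row of $G$, a white vertex for each column, and an edge for each nonzero entry. This accounts for the off-diagonal part of (2). We represent the diagonal part by joining each row of $C$ and each column of $B$ to its own new vertex of the opposite color, called a *terminal*.

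A *cover* is a matching in $\Gamma$ that contains all nonterminal vertices. Covers correspond bijectively to the nonzero terms in the expansions of the bordered minors. Here $\alpha$ and $\beta$ consist of the rows of $C$ and the columns of $B$ that are not matched with their terminals.

Given a cover $M$, direct its edges from white to black and all other edges from black to white. A *route* of $M$ is a directed cycle, or a directed path between two terminals. A route is *odd* if it is a path whose terminals have different colors. Routes alternate with respect to $M$, so the following standard facts apply [12].

* **(R1)** A route $P$ contains the $M$-edge at each of its nonterminal vertices. The symmetric difference $M\triangle P$ is a cover, whose orientation arises by reversing $P$. Any two covers differ by vertex-disjoint routes.
* **(R2)** Reversing an odd route changes $|\alpha|$ by one. Reversing any other route preserves $|\alpha|$.

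An edge is *usable* if it belongs to some cover. By a *component* we always mean a connected component of the graph formed by the usable edges. The restrictions of covers to different components can be combined freely. A component is *active* if it contains an odd route of some cover. We also need the following consequence.

* **(R3)** Let $M$ be any cover. In a component with more than one edge, every edge lies on a route of $M$. Every active component contains an odd route of $M$.

Indeed, an edge of such a component is in some cover, and it is missing from any cover that uses an adjacent edge. Likewise, an active component has covers with different values of $|\alpha|$. In both cases we compare with $M$ and use (R1) and (R2).

The *reduced triplet* is obtained by replacing the unusable entries with zeros and keeping only the rows and columns in active components. This operation depends only on the sparsity pattern.

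**Lemma 3.** *The reduced triplet of a regular triplet is regular. It has the same finite nonzero restricted singular values, with a shift in numbering that depends only on the pattern. The vectors $u_j$ and $v_j$ are the same up to zero entries.*

*Proof.* Unusable entries occur in no term of a bordered minor. By Lemma 1, removing them changes neither $\chi$ nor $\mathcal R$. The triplet then becomes a direct sum with one summand for each component. Thus $\mathcal R$ is a direct sum and $\chi$ is a product. By (R1) and (R2), an inactive component contributes a factor $cz^d$, where $d$ depends only on the pattern. No factor vanishes identically, because $\chi\ne0$. The claims follow from (4). ∎

If a cycle $Z$ is a route of a cover $M$, then $M$ and $M\triangle Z$ give terms of the same minor. We call $Z$ *cancelling* if these terms have opposite signs. For a cycle of length $2\ell$ this means that the product of its entries has sign $(-1)^\ell$, so the choice of $M$ is immaterial.

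The next lemma explains the role of (2). It is the analogue for triplets of the augmented matrix test for totally sign-nonsingular matrices; see Iwata and Kakimura [10].

**Lemma 4.** *For a sign pattern the following are equivalent.*

1. *There is no cancelling cycle.*
2. *Within each bordered minor, all nonzero terms have the same sign.*
3. *The matrix $K$ is sign-nonsingular.*

*Proof.* Two covers that belong to the same minor use the same terminal edges, so they differ by disjoint cycles. This shows that the first two statements are equivalent.

After a symmetric permutation, any matrix with the signs of $K$ has the form $\left[\begin{smallmatrix}-E&G\\ \widetilde G^T&F\end{smallmatrix}\right]$. Here $G$ and $\widetilde G$ have the given pattern, $E=\operatorname{diag}(0,e_1,\dots,e_n)$, $F=\operatorname{diag}(0,f_1,\dots,f_m)$, and all $e_i,f_j>0$. Expanding in the diagonal entries shows that its determinant is

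$$
(-1)^{p+n}\sum_{\alpha,\beta}\Delta_{\alpha\beta}\widetilde\Delta_{\alpha\beta}\prod_{i\notin\alpha}e_i\prod_{j\notin\beta}f_j .
$$

If the second statement holds, then the sum is positive, because a cover exists.

If it fails for $(\alpha,\beta)$, choose $G$ and $\widetilde G$ with $\Delta_{\alpha\beta}\widetilde\Delta_{\alpha\beta}<0$. Give the $e_i$ and $f_j$ that occur in this summand the value $t$, and the others the value $1/t$. The sum is negative for large $t$, but it is positive when $\widetilde G$ is replaced by $G$. A convex combination of these two matrices is singular. ∎

## 4. Sign patterns

To see that a cancelling cycle in an active component does harm, we first connect it to the terminals.

**Lemma 5.** *Suppose the cycle $Z$ lies in an active component and is a route of some cover. Then some cover has both $Z$ and an odd route $P$ among its routes, where $P\cap Z$ is a single path with at least one edge.*

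*Proof.* Consider the covers $M$ that have $Z$ as a route, together with their odd routes $P$ in the component. Such pairs exist by (R3). Choose one that minimizes the distance from $P$ to $Z$ within the component, and suppose that this distance is positive.

Let $f$ be the first edge of a shortest path from $P$ to $Z$, and let $v$ be its end on $P$. The vertex $v$ is not a terminal. By (R3), $f$ lies on a route of $M$. Follow this route from $v$ through $f$, with or against its direction, and stop at the first vertex $v'$ that lies on $P$ or is a terminal. We have $v'\ne v$, since a directed cycle through $v$ also contains the $M$-partner of $v$, which lies on $P$. Call the resulting directed path $Q$.

The route $P$ shares no edge with $Q$ or $Z$, so we may reverse it without changing their directions. There are two cases.

1. If $v'\in P$, direct $P$ so that it passes the tail of $Q$ before the head of $Q$. Replace the part of $P$ between them by $Q$.
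2. If $v'\notin P$, then $v'$ is a terminal, and one end of $P$ has the opposite color. Join $Q$ to the part of $P$ between $v$ and that end, directing $P$ so that the result is a directed path.

Either way we obtain an odd route through $f$, for a cover that still has $Z$ as a route. This contradicts minimality.

Hence $P$ meets $Z$. Its first and last vertices on $Z$ are distinct, because the $M$-edge at a common vertex belongs to both routes. Replace the part of $P$ between these vertices by the directed arc of $Z$ from the first to the last. ∎

For two triplets with the same sign pattern, let $r_e=\widetilde g_e/g_e>0$ be the ratio of their entries on the edge $e$, and let $r_e=1$ on terminal edges. With $M$ ranging over all covers, define

$$
\Theta=\frac{\max_M\prod_{e\in M}r_e}{\min_M\prod_{e\in M}r_e}\ \le\ \prod_e\max\{r_e,r_e^{-1}\}.
\tag{5}
$$

We can now prove the main result.

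**Theorem 6.** *Fix a sign pattern, and let $K_{\rm red}$ be the matrix (2) of the reduced triplet.*

1. *If $K_{\rm red}$ is sign-nonsingular, then any two regular triplets with this pattern satisfy*
$$
\Theta^{-1}\sigma_j\le\widetilde\sigma_j\le\Theta\,\sigma_j,\qquad j=1,\dots,k.
\tag{6}
$$
2. *Otherwise, for all $\delta>0$ and $L>1$ there are two regular triplets with this pattern that differ in only one entry, by a relative amount less than $\delta$, and that satisfy $0<L\sigma_j<\widetilde\sigma_j<\infty$ for some $j$.*

*Proof.* For the first part we may assume by Lemma 3 that the triplets are reduced, since reduction does not increase $\Theta$. Pass from one to the other through the triplets with entries $g_er_e^{i/\ell}$, where $i=0,\dots,\ell$. By Lemma 4 each minor is a sum of terms of one sign, so all these triplets are regular.

Each step multiplies the term of a cover $M$ by $\prod_{e\in M}r_e^{1/\ell}$. It therefore multiplies every minor by a number in an interval $[a,b]$ with $b/a=\Theta^{1/\ell}$. For large $\ell$, Lemma 2 applies with $\tau=\sinh(\log\Theta/(2\ell))$. The total change in $\sigma_j$ is at most a factor $((1+\tau)/(1-\tau))^\ell$, which tends to $\Theta$ as $\ell\to\infty$.

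For the second part, Lemma 4 gives a cancelling cycle $Z$ in an active component. Take the cover $M$ and the route $P$ from Lemma 5, and let $H=M\cup Z\cup P$. This graph consists of $Z$, a path into $Z$, a path out of $Z$, and isolated edges of $M$. Its only routes are $Z$ and $P$, and these intersect. Thus the only covers contained in $H$ are

$$
M,\qquad M\triangle Z,\qquad M\triangle P .
$$

Let $e_0$ be the edge of $Z$ that enters the first vertex of $P\cap Z$. It is in neither $P$ nor $M$, so only the second of these covers contains it.

Give $e_0$ the weight $x>1$, the other edges of $H$ the weight $1$, and all remaining edges of $\Gamma$ the weight $\eta>0$. Define a triplet with the prescribed signs as follows. The modulus of an entry of $A$ is its weight. The modulus of an entry of $B$ or $C$ is its weight divided by the weight of the adjacent terminal edge. The modulus of the term of any cover is then the product of the weights in that cover, divided by the product of all terminal weights. The divisor is the same for all covers.

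Every cover not contained in $H$ has an edge of weight $\eta$. Since $Z$ is cancelling and $P$ is odd, a positive multiple of $\chi$ converges, as $\eta\to0$, to

$$
(x-1)^2z^d+z^{d\pm1}.
$$

Here $d$ is the value of $|\alpha|$ for $M$, and neither $d$ nor the sign depends on $x$. In particular, the triplet is regular for small $\eta$. By (4) and continuity of the roots, $\sigma_{d+1}\to x-1$ for the upper sign, and $\sigma_d\to(x-1)^{-1}$ for the lower sign.

The triplets for $x=1+\delta$ and $x=1+\delta/(2L)$ differ only in the entry $e_0$, and their limits differ by a factor $2L$. Any sufficiently small $\eta$ completes the proof. ∎

By (5), a change of one entry by a factor $t\ge1$ gives $\Theta\le t$. The scalar triplet, with $\sigma=|a|/|bc|$, shows that this cannot be improved. If every entry changes by at most a factor $1+\delta$, then $\Theta\le(1+\delta)^N$, because a cover contains at most $N/2$ entries.

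**Corollary 7.** *In the first case of Theorem 6, let $\sigma_j$ be simple, finite, and nonzero. Let $\gamma$ be the minimum of $1$ and the numbers $|\sigma_i^2-\sigma_j^2|/(\sigma_i^2+\sigma_j^2)$ over the finite $\sigma_i$ with $i\ne j$. Then*

$$
\max\{\sin\angle(u_j,\widetilde u_j),\ \sin\angle(v_j,\widetilde v_j)\}\le\frac4\gamma\cdot\frac{\Theta-1}{\Theta+1}.
$$

*Proof.* Reduce both triplets, and scale $C$ and $\widetilde C$ so that $\sigma_j=1$. Lemma 2 gives $\sin\phi\le\xi:=(\Theta-1)/(\Theta+1)$. The matrix $UU^T$ is a block of the orthogonal projector onto $\mathcal R$, so $\|UU^T-\widetilde U\widetilde U^T\|_2\le\xi$. The vector $\widetilde u_j$ is an eigenvector of $\widetilde U\widetilde U^T$ with eigenvalue $\sin^2\widetilde\theta_j$, which is within $\xi$ of $1/2$. Hence $\|(UU^T-\tfrac12I)\widetilde u_j\|\le2\xi$. On the other hand, $UU^Tu_j=\tfrac12u_j$, and the other eigenvalues of $UU^T$ are at least $\gamma/2$ away from $1/2$. This proves the bound for $u_j$. For $v_j$ use $VV^T$. ∎

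**Corollary 8.** *It can be decided in polynomial time which case of Theorem 6 holds.*

*Proof.* Bipartite matching finds a cover and the usable edges. By (R3), directed reachability between terminals then finds the active components. Sign-nonsingularity can be decided in polynomial time by the results of Robertson, Seymour, and Thomas [15] and McCuaig [13]. ∎

The full strength of the latter results is needed. Suppose $A$ is fully indecomposable with $a_{11}\ne0$, and $B=C^T$ is the first coordinate vector. Then all edges are usable and form one active component. Up to sign, the bordered minors are $\det A$ and the cofactor of $a_{11}$. So the first case holds exactly when $A$ is sign-nonsingular.

Theorem 6 also classifies matrix pairs. The triplets $(A,B,C)$ and $(B^{-1}A,I,C)$ have the same subspace $\mathcal R$ when $B$ is positive diagonal. Moreover, the entries of such a $B$ lie on no cycle, so the second part never perturbs them. If also $C=I$, then the bordered minors are, up to sign, all the minors of $A$. We recover the total signed compound patterns of [5], now with the bound (6).

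## 5. Sparsity patterns

When the signs are free, any cycle that is a route can be made cancelling. Not every cycle is a route, but the following lemma suffices.

**Lemma 9.** *A component that contains a cycle also contains a cycle that is a route of some cover.*

*Proof.* Fix a cover $M$. We may assume that all its routes in the component are paths. Consider the subtrees of the component that are nonempty unions of routes of $M$. They exist by (R3), and we let $T$ be a maximal one. It contains the $M$-edge at each of its nonterminal vertices.

The component is not a tree, so it has an edge $f\notin T$ with an end $v\in T$. Follow a route from $v$ through $f$ to the first vertex $v'$ that lies in $T$ or is a terminal, and call this directed path $Q$. If $v'\notin T$, then $Q$ and one half of a route in $T$ through $v$ form a route. The tree $T\cup Q$ would then contradict maximality.

So $v'\in T$, and $T\cup Q$ contains a unique cycle $Z$. The end edges of $Q$ are not in $M$, and $M$ matches the inner vertices of $Q$ among themselves.

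Delete the vertices of $Z$ from $T$. Each remaining piece $T'$ is attached to $Z$ by exactly one edge $g$ of $T$. Either $M$ avoids $g$, or we can make it do so by reversing a route in $T$ through $g$. In both cases we get a matching within $T'$ that contains its nonterminal vertices. Combine these matchings with the edges of $M$ outside $T\cup Q$ and with every second edge of $Z$. The result is a cover that has $Z$ as a route. ∎

**Theorem 10.** *Fix a sparsity pattern. If all active components are trees, then (6) holds for any two regular real or complex triplets with this pattern, where $r_e=|\widetilde g_e/g_e|$. Otherwise the second conclusion of Theorem 6 holds, already for real triplets.*

*Proof.* Lemmas 1 and 3 and their proofs hold for complex triplets if we use conjugate transposes and $|\Delta_{\alpha\beta}|^2$. If the active components are trees, then each bordered minor of the reduced triplet has at most one nonzero term. By (4) we may replace the entries of the reduced triplets with their moduli. Lemma 4 and the first part of Theorem 6 then apply.

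Otherwise, Lemma 9 gives a cycle in an active component that is a route. Choose signs that make it cancelling, and apply the second part of Theorem 6. ∎

## 6. An accurate algorithm

The matrix (2) also contains the singular values. The equation $K[x;y;u;v]=[0;0;f;0]$ says that

$$
(f,0)=(u,Cy)+(B^Tx,-v),\qquad Ay+Bu=0,\qquad A^Tx+C^Tv=0 .
$$

The first summand lies in $\mathcal R$, and the second is orthogonal to $\mathcal R$. Hence the third diagonal block of $K^{-1}$ is $UU^T$, whose nonzero eigenvalues are the nonzero $\sin^2\theta_j$.

We use the following theorem of Rump [16], where $\rho$ is the spectral radius. For a nonsingular real matrix $K$ of order $N$, there is a singular real matrix $K+E$ with

$$
|E|\le\frac{(3+2\sqrt2)N}{\rho(|K^{-1}||K|)}\,|K| .
$$

If $K$ is sign-nonsingular, then the factor on the right must be at least one. Therefore

$$
\rho(|K^{-1}||K|)\le6N .
\tag{7}
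$$

By Bauer's theorem [1], some diagonal scaling of $K$ is then well-conditioned. That scaling depends on $K^{-1}$, so we find it by continuation, using the next lemma at each step.

**Lemma 11.** *Suppose $T\ge0$ has order $N$, $\|T\|_\infty\le1$, and $\rho(T)\le1/4$. Then $w=\sum_{i=0}^{3N-1}T^i\mathbf 1$ satisfies*

$$
\mathbf 1\le w\le3N\mathbf 1,\qquad Tw\le\Bigl(1-\frac7{24N}\Bigr)w .
$$

*Proof.* Let $\mu_1,\dots,\mu_N$ be the eigenvalues of $T$. Newton interpolation and the Cayley–Hamilton theorem give

$$
T^{3N}=\sum_{j=0}^{N-1}c_j\prod_{i=1}^j(T-\mu_iI),
$$

where $c_j$ is the complete symmetric polynomial of degree $3N-j$ in $\mu_1,\dots,\mu_{j+1}$. We have $|c_j|\le\binom{3N}j4^{j-3N}$, and each factor has norm at most $5/4$. Hence $\|T^{3N}\|_\infty\le5^{N-1}8^{-N}\le1/8$, and $Tw=w-\mathbf 1+T^{3N}\mathbf 1\le w-\tfrac78\mathbf 1$. The bounds on $w$ are immediate, and the claim follows. ∎

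**Theorem 12.** *There is an absolute constant $c$ with the following property. Suppose a regular real triplet has floating point entries and $K_{\rm red}$ is sign-nonsingular. Suppose also that the unit roundoff satisfies $\varepsilon\le N^{-c}$ and that no overflow or underflow occurs. Then any prescribed $\sigma_j\in[2^{-\nu},2^{\nu}]$, where $\nu\ge2$, can be computed with relative error at most $N^c\varepsilon$ in $O(\log\nu)$ rounds. Each round takes $O(N^5\log N)$ operations and one call to a backward stable symmetric eigensolver.*

*Proof.* Reduce the triplet. We first compute $UU^T$ with absolute error $N^{O(1)}\varepsilon$.

*Start.* Solve the maximum weight assignment problem with the weights $\lceil\log_2|K_{il}|\rceil$ on the nonzero entries. This gives a permutation and integer dual variables $a_i,b_l$. The numbers $2^{-a_i}|K_{il}|2^{-b_l}$ are at most $1$, and they exceed $1/2$ on the permutation.

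Let $K(t)$ be $K$ with all entries off the permutation multiplied by $t>0$. It has the signs of $K$, so it satisfies (7). For a positive vector $x$ put

$$
\kappa(t,x)=\max_i\frac{(|K(t)^{-1}||K(t)|x)_i}{x_i},\qquad L=24N .
$$

We maintain $\kappa(t,x)\le L$. Start with $x_l=2^{-b_l}$ and $1/(8N)\le t\le1/(4N)$. The scaled $K(t)$ then has $\infty$-norm at most $5/4$, and its inverse has $\infty$-norm at most $4$. Hence $\kappa(t,x)\le5$.

*Step.* Form $d=|K(t)|x$ and $S=\operatorname{diag}(d)^{-1}K(t)\operatorname{diag}(x)$. Then $|S|\mathbf 1=\mathbf 1$ and $\|S^{-1}\|_\infty=\kappa(t,x)\le L$. By (7), Lemma 11 applies to $T=|S^{-1}||S|/L$. Thus $x'=\operatorname{diag}(x)w$ satisfies $\kappa(t,x')\le L-7$.

In floating point arithmetic, $S$ is formed with error $O(N\varepsilon)$, and its condition number is at most $L$. Householder QR therefore gives $S^{-1}$, and hence $T$, with error $N^{O(1)}\varepsilon$ [8, Ch. 19]. The same bound holds for $w$, because $\|T\|_\infty\le1$ and only $3N$ powers occur. Since $w\ge\mathbf 1$, this error is also small relative to each component. For $c$ large enough, the stored vector $x'$ thus satisfies $\kappa(t,x')\le L-6$.

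Now multiply $t$ by a factor between $1+L^{-2}/2$ and $1+L^{-2}$, stopping at $t=1$. The Neumann series shows that the new value $t'$ satisfies

$$
\kappa(t',x')\le\frac{(L-6)(1+L^{-2})}{1-L^{-1}}\le L .
$$

Each step starts from the original entries and the stored $t$ and $x$, so rounding errors do not accumulate. We reach $t=1$ after $O(N^2\log N)$ steps of cost $O(N^3)$.

*Finish.* At $t=1$ we have $(K^{-1})_{il}=x_i(S^{-1})_{il}/d_l$. In the third block $K_{ll}=1$, and so $d_l\ge x_l$. The factor $x_i/d_l$ is therefore at most one if $x_i\le x_l$. By symmetry these entries determine the block, and we obtain $UU^T$ with error $N^{O(1)}\varepsilon$. The eigensolver then gives the $\sin^2\theta_j$ with an error of the same order, after adding or discarding zeros to get $k$ values.

A round applies this procedure to $(A,B,sC)$, where $s$ is a power of two. It returns an approximation $h$ to $\sigma_j^2/(\sigma_j^2+s^2)$. Bisect on the exponent of $s$, increasing it if $h>3/4$ and decreasing it if $h<1/4$. Some power of two has its exact value in $[1/3,2/3]$ and is never discarded. So after $O(\log\nu)$ rounds we have $h\in[1/4,3/4]$, and then $s\sqrt{h/(1-h)}$ approximates $\sigma_j$ with relative error $N^{O(1)}\varepsilon$. ∎

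## 7. Examples

First let $A$ and $C$ be upper bidiagonal of order $q$, with no zeros on the two diagonals, and let $B=I$. The graph consists of one active component. Its only cycles pass through row $i$ of $A$, row $i$ of $C$, and columns $i$ and $i+1$. Each is a route, since the other columns can be matched along the diagonal of $C$. Hence the signs guarantee accurate quotient singular values if and only if

$$
a_{ii}\,a_{i,i+1}\,c_{ii}\,c_{i,i+1}<0,\qquad i=1,\dots,q-1 .
$$

In this case $AC^{-1}$ is totally nonnegative up to row and column signs, so sufficiency is to be expected from [3, 9]. Theorem 6 shows that no other signs work.

Both cases already occur for

$$
A=\begin{bmatrix}1&1\\0&\eta\end{bmatrix},\qquad
C=\begin{bmatrix}1&x\\0&\eta\end{bmatrix},\qquad
AC^{-1}=\begin{bmatrix}1&(1-x)/\eta\\0&1\end{bmatrix}.
$$

For $x=1$ both singular values equal one. For $x=1+\delta$ and $0<\eta\ll\delta$ they are close to $\delta/\eta$ and $\eta/\delta$. For $x=-1$ the bound (6) holds for every $\eta>0$, yet a relative change of about $\eta^2$ in one entry makes $C^TC$ singular. Thus the pencil (1) retains accuracy that is lost as soon as the cross product is rounded.

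Next suppose that $\Gamma$ can be drawn in the plane with all terminals on the outer face. Kasteleyn's theorem [11] provides signs for which every cycle of length $2\ell$ that encloses an even number of vertices has sign $(-1)^{\ell+1}$. A cycle that is a route encloses no terminal, so the cover pairs off the enclosed vertices. Hence no cycle is cancelling, and (6) holds.

For instance, let $A$ be the black-to-white adjacency matrix of a rectangular grid with an even number of vertices. Give the horizontal edges the sign $+$ and the vertical edges in column $i$ the sign $(-1)^i$, with arbitrary magnitudes. Let the columns of $B$ and $C^T$ be nonzero multiples of the coordinate vectors of distinct black and white boundary vertices, interleaved in any order. Changing one weight by a factor $t\ge1$ then changes each finite nonzero restricted singular value by at most a factor $t$, for grids of any size.

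## 8. Conclusion

The signs of the reduced cross product–free pencil decide whether the entries of regular triplets determine their finite nonzero restricted singular values. There is no intermediate case: a sign pattern either obeys the bidiagonal bound or obeys no relative bound at all. The favorable patterns are exactly those with sign-nonsingular $K_{\rm red}$, and the favorable sparsity patterns are those whose active components are trees.

These results have limits. They concern whole patterns, so an individual triplet with an unfavorable pattern may still be well-conditioned. They do not cover singular pencils, and they make no claim about the QZ algorithm applied to (1). The algorithm of Section 6 shows that the accuracy is attainable in working precision, but it is expensive and we have not implemented it. Can the same accuracy be reached in $O(N^3)$ operations for every favorable pattern? And which patterns are favorable when the entries have prescribed complex phases?
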